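# Exactly uniform sampling of frequent and minimal Boolean patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Zaki (2016) sample the frequent minimal DNF patterns (minDNFs) of a dataset with a Markov chain whose stationary distribution is uniform on them up to a factor $1/\alpha$. Their theorem gives no running time, and we show that the chain can spend a doubly exponentially small fraction of its steps on minDNFs. We give exactly uniform samplers with running time guarantees. For $n$ transactions and $m$ items, with any support thresholds and no overlap constraint, one sample takes time $4^n+m$, up to factors polynomial in $n$ and $\log m$. After preprocessing in time $8^n+m$, each sample takes polynomial time. With an overlap constraint the preprocessing takes time $2^{n^2/4+n}+m$. Under the randomized Satisfiability Hypothesis, the exponents $n$ and $n^2$ cannot be lowered to $n^{1-\varepsilon}$ and $n^{2-\varepsilon}$, even for samplers far from uniform. For negation-free patterns of bounded length over transactions of bounded length, with only a clause support constraint, we sample exactly in near-linear time.

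**Keywords** Frequent pattern mining · Minimal generators · Disjunctive patterns · Exact sampling · Inclusion–exclusion

## 1 Introduction

A minDNF is a Boolean description of a set of transactions that cannot be shortened, by dropping literals or clauses, without changing that set. There are usually too many to list, so one would like a uniform sample. The main sampling theorem of Li and Zaki (2016, Theorem 3) concerns a random walk that adds or deletes one item at a time. It bounds by $1/\alpha$ the ratio between the stationary probabilities of two minDNFs, where $0<\alpha<1$ is a parameter of the walk.

Such a bound does not say when a sample arrives. As an example, take twelve transactions over twelve items, with each transaction lacking a different single item. This dataset has 4160 minDNFs. With its recommended parameters, the walk spends less than a $2^{-444}$ fraction of its steps on them in the long run (Proposition 1). Complete enumeration is no general remedy, since $n$ transactions over $O(n)$ items can have $2^{\Omega(n^2)}$ minDNFs (Sect. 5).

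We replace the ratio $1/\alpha$ by $1$, attain it in bounded expected time, and show how much of that time is needed. Throughout, $O^*$ hides factors polynomial in $n$ and $\log m$. Our contributions are as follows:

(a) We count the frequent minDNFs exactly and draw independent uniform samples, for all support thresholds, with or without negated items (Theorem 1). The costs are:

| Overlap constraint | Preprocessing | Expected time per sample |
|---|---|---|
| none | $O^*(4^n+m)$ | $O^*(3^n)$ |
| none | $O^*(8^n+m)$ | $O^*(1)$ |
| arbitrary | $O^*(2^{n^2/4+n}+m)$ | $O^*(1)$ |

(b) For large sparse datasets, we sample negation-free patterns of bounded length exactly, after near-linear preprocessing and in polylogarithmic time per sample. Here the transactions have bounded length and the only frequency constraint is on clause support (Theorem 2).

(c) We show that a general polynomial-time sampler cannot achieve even the ratio $2^{Kn}$, for any constant $K$, unless NP = RP. Under the randomized Satisfiability Hypothesis, the powers of $n$ in the exponents in (a) are optimal (Theorems 3 and 4).

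### 1.1 Preliminaries

**Dataset:** The dataset has a set $\mathcal T$ of $n$ transactions, or *tids*, each containing some of $m$ items. A *literal* is an item or, if negation is allowed, the complement of an item. The tids satisfying a literal $z$ form its *tidset* $T(z)$. We say that $z$ *rejects* the other tids.

**Boolean expressions:** A *clause* $C$ is a nonempty set of literals, with $T(C)=\bigcap_{z\in C}T(z)$. An *expression* is a nonempty set of clauses $Z=\{Z_1,\dots,Z_k\}$, with $T(Z)=\bigcup_iT(Z_i)$. Its *length* is $\sum_i|Z_i|$. The *support* of a clause or expression is the size of its tidset. A tid is *private* to $Z_i$ if it satisfies $Z_i$ and no other clause of $Z$.

**Minimal expressions:** Write $Y\subseteq Z$ if the clauses of $Y$ map injectively to clauses of $Z$ that contain them. Then $Z$ is a *minDNF* if no other expression $Y\subseteq Z$ has $T(Y)=T(Z)$. A minDNF with one clause is a *minAND*. As in Table 2 of Li and Zaki (2016), empty clauses and expressions are excluded, so a minDNF may have tidset $\mathcal T$.

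**Frequent expressions:** Fix thresholds $\sigma,\sigma^c\ge1$ and $\sigma^o\ge0$. An expression $Z$ is *frequent* if
$$|T(Z)|\ge\sigma,\qquad |T(Z_i)|\ge\sigma^c\ \text{ for all } i,\qquad |T(Z_i)\cap T(Z_j)|\ge\sigma^o\ \text{ for all } i\ne j.$$
The last condition is the *overlap constraint*, and it is absent when $\sigma^o=0$. Let $\mathcal M$ be the set of frequent minDNFs.

**Samplers:** A *sampler* outputs a member of $\mathcal M$ whenever $\mathcal M\neq\emptyset$. Its *non-uniformity* is the ratio of its largest to its smallest output probability over $\mathcal M$.

We work on a random access machine with fair random bits. To draw from a list of integer weights, we store prefix sums, generate a uniform integer below the total by rejection, and use binary search. Rational weights are first put over a common denominator.

## 2 Related work

BLOSOM (Zhao et al. 2006) enumerates minDNFs. Li and Zaki (2016) characterized them and gave the near-uniform walk. We know of no later running time guarantee for sampling this class.

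For other pattern classes, Boley et al. (2011) sample itemsets exactly in proportion to measures such as frequency, and Bekkoucha et al. (2026) sample constrained interval patterns. Neither imposes minimality. Flexics (Dzyuba et al. 2017) supports general constraints, but is approximate and relies on a constraint solver. Kabir and Meel (2024) compute lower bounds on the number of minimal AND-clauses. Boley and Grosskreutz (2009) show that the number of frequent itemsets is hard to approximate. In our Theorem 3 the support thresholds equal one, so the hardness comes from minimality alone.

Several tools below are known. Private elements are the usual certificate of minimality for hitting sets (Murakami and Uno 2014). Inclusion–exclusion for set covers is developed by Björklund et al. (2009), and we use the fast subset convolution of Björklund et al. (2007). Passing from counting to sampling, and proving hardness by multiplying the copies of a solution, follow Jerrum et al. (1986). Theorem 2 combines color coding (Alon et al. 1995), hashing modulo primes (Fredman et al. 1984) and the rejection method of Karp et al. (1989). Grouping the variables and constraints of a formula, as in Theorem 4, is a standard device for superexponential lower bounds (see Cygan et al. 2017).

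The Exponential Time Hypothesis was refuted in 2026 (see Koana et al. 2026; MIT Hardness Group 2026). We therefore use the Satisfiability Hypothesis of Stearns and Hunt (1990), which those algorithms leave standing. We need its randomized form.

**Hypothesis (SH)** For no $\varepsilon>0$ is there a bounded-error randomized algorithm for 3-SAT with running time $2^{O(s^{1-\varepsilon})}$, where $s$ is the size of the formula, counted as variables plus clauses.

## 3 Sampling minimal AND-clauses

We begin with single clauses. Their minimality is taken relative to a set of tids that must be rejected, since this is the form needed inside a DNF.

**Definition 1** Let $F\subseteq\mathcal T$. A clause $C$ is *$F$-prime* if $T(C)\cap F=\emptyset$ and either $|C|=1$, or $T(C\setminus\{z\})$ meets $F$ for every $z\in C$. For $\emptyset\ne U\subseteq S\subseteq\mathcal T$, let $p_S(U)$ be the number of $(\mathcal T\setminus S)$-prime clauses with tidset $U$.

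The minANDs with tidset $U$ are counted by $p_U(U)$. We compute all the numbers $p_S(U)$ through the following covering problem.

**Definition 2** Let $V$ be an ordered set with $|V|\le n$. A *task* is a triple $\tau=(W,R,D)$ of pairwise disjoint subsets of $V$. A sequence $(U_1,\dots,U_k)$ of subsets of $V$ *solves* $\tau$ if

(i) no $U_i$ meets $D$;

(ii) $\bigcup_iU_i\supseteq W\cup R$;

(iii) every $U_i$ contains an element of $W$ that lies in no other $U_j$.

Given weights $w_1,\dots,w_k:2^V\to\mathbb N$, the sequence has weight $\prod_iw_i(U_i)$. The total weight of the solutions is $M_k(\tau)$. We write $M_k^w(\tau)$ when every $w_i$ equals $w$.

By (iii), the sets in a solution are distinct and $k\le|W|$. All weights below have bit length $O^*(1)$, so each arithmetic operation costs $O^*(1)$.

Sort the literals into buckets by their rejected sets $A(z)=\mathcal T\setminus T(z)$. Let $a(A)$ be the size of the bucket of $A$. This takes time $O^*(2^n+m)$, and it is the only step in Theorem 1 that reads the dataset.

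**Lemma 1** *Let $\emptyset\ne U\subseteq S$ and $F=\mathcal T\setminus S$. If $F=\emptyset$, then $p_S(U)=a(\mathcal T\setminus U)$. Otherwise, literals $z_1,\dots,z_\ell$ are distinct and form an $F$-prime clause with tidset $U$ iff $(A(z_1),\dots,A(z_\ell))$ solves $(F,S\setminus U,U)$. Hence*
$$p_S(U)=\sum_{\ell=1}^n\frac{M^a_\ell(F,S\setminus U,U)}{\ell!}.\tag{1}$$

*Proof* The $\emptyset$-prime clauses are the single literals. Now let $F\neq\emptyset$. Conditions (i) and (ii) say that the tidset is exactly $U$. Condition (iii) says that each literal is the only one to reject some tid of $F$. This forces distinctness, it is primality when $\ell\ge2$, and it follows from (ii) when $\ell=1$. Each clause has $\ell!$ orderings. □

To draw one of these clauses uniformly when $F\ne\emptyset$, draw $\ell$ in proportion to its term in Eq. (1). Then draw a solution $(A_1,\dots,A_\ell)$ by weight, and a uniform literal from each bucket. Every ordering of every clause of length $\ell$ receives probability $1/(\ell!\,p_S(U))$. When $F=\emptyset$, draw a literal from the one relevant bucket.

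It remains to evaluate tasks and to draw their solutions. We give two methods.

### 3.1 Removing one set at a time

**Lemma 2** *For a fixed weight $w$, all values $M_k^w(\tau)$ can be computed in time $O^*(7^{|V|})$. Afterwards, for any $k$ and $\tau$ with $M_k^w(\tau)>0$, a solution can be drawn by weight in expected time $O^*(1)$.*

*Proof* We have $M_0^w(W,R,D)=1$ if $W\cup R=\emptyset$, and $0$ otherwise. For $U\cap D=\emptyset$ and $t\in U\cap W$, define
$$\tau_{U,t}=\bigl(W\setminus U,\ \ (R\setminus U)\cup\{x\in U\cap W:x<t\},\ \ D\cup\{t\}\bigr).$$

Suppose that $(U,U_2,\dots,U_k)$ solves $\tau$, and let $t$ be the first element of $W$ that lies in $U$ alone. The remaining sets avoid $D\cup\{t\}$. They cover the earlier elements of $U\cap W$, and they cover $(W\cup R)\setminus U$. Their elements required by (iii) lie in $W\setminus U$. So they solve $\tau_{U,t}$. Conversely, putting $U$ in front of a solution of $\tau_{U,t}$ gives a solution of $\tau$ whose first such element is $t$. Therefore
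$$M_k^w(\tau)=\sum_{U\cap D=\emptyset}\ \sum_{t\in U\cap W}w(U)\,M_{k-1}^w(\tau_{U,t}).\tag{2}$$

There are $7^{|V|}$ pairs $(\tau,U)$ with $U\cap D=\emptyset$. Indeed, an element is either in $D$, or has one of three other roles in $\tau$ and is inside or outside $U$. We store the prefix sums of every instance of Eq. (2). To sample, we draw a term and recurse on $\tau_{U,t}$. □

### 3.2 A signed formula for minimality

The second method tests covering and minimality with a single alternating sum. Say that $X$ *splits* $(U_1,\dots,U_k)$ if the sets $U_i\cap X$ are nonempty and pairwise disjoint.

**Lemma 3** *For $k\ge1$ and any sequence $(U_1,\dots,U_k)$,*
$$\sum_{\substack{X\subseteq W\\X\text{ splits the sequence}}}(-1)^{|X|+k}=\begin{cases}1&\text{if the sequence solves }(W,\emptyset,\emptyset),\\0&\text{otherwise.}\end{cases}$$

*Proof* Let $P_0$ consist of the elements of $W$ in no set of the sequence. For $i\ge1$, let $P_i$ consist of those in $U_i$ alone. A set $X\subseteq W$ splits the sequence iff $X\subseteq P_0\cup\dots\cup P_k$ and $X$ meets each of $P_1,\dots,P_k$. The sum therefore equals
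$$\Bigl(\sum_{Y\subseteq P_0}(-1)^{|Y|}\Bigr)\prod_{i=1}^k\Bigl(-\sum_{\emptyset\ne Y\subseteq P_i}(-1)^{|Y|}\Bigr).$$
The first factor is the indicator of $P_0=\emptyset$. The $i$-th factor of the product is the indicator of $P_i\ne\emptyset$. □

The *subset convolution* of $f,g:2^X\to\mathbb Z$ is $(f*g)(Y)=\sum_{Y'\subseteq Y}f(Y')g(Y\setminus Y')$. All its values can be computed with $O(|X|^22^{|X|})$ ring operations (Björklund et al. 2007).

**Lemma 4** *Let $1\le k\le n$, and let $w_1,\dots,w_k$ be given.*

(a) *One value $M_k(\tau)$ can be computed in time $O^*(3^{|V|})$.*

(b) *The values for all tasks with $W\cup R\cup D=V$ can be computed in total time $O^*(4^{|V|})$.*

(c) *If $M_k(\tau)>0$, a solution can be drawn by weight in expected time $O^*(3^{|V|})$.*

*Proof* For $Y\subseteq X\subseteq V$, put $w_i[X,Y]=\sum_{U:\,U\cap X=Y}w_i(U)$. These $3^{|V|}$ numbers are obtained from $w_i[V,Y]=w_i(Y)$ and
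$$w_i[X,Y]=w_i[X\cup\{t\},Y]+w_i[X\cup\{t\},Y\cup\{t\}]\qquad(t\notin X).$$

For disjoint $X$ and $D$, let $Q(X,D)$ be the total weight of the sequences that avoid $D$ and are split by $X$. Set $f_i(\emptyset)=0$, and $f_i(Y)=w_i[X\cup D,Y]$ for $\emptyset\ne Y\subseteq X$. Then
$$Q(X,D)=\sum_{Y\subseteq X}(f_1*\dots*f_k)(Y),$$
so one value of $Q$ costs $O^*(2^{|X|})$. Lemma 3, and then ordinary inclusion–exclusion over $R$, give
$$M_k(W,\emptyset,D)=\sum_{X\subseteq W}(-1)^{|X|+k}Q(X,D),\tag{3}$$
$$M_k(W,R,D)=\sum_{Y\subseteq R}(-1)^{|Y|}M_k(W,\emptyset,D\cup Y).\tag{4}$$

(a) For one task, Eqs. (3) and (4) cost $O^*(2^{|R|}3^{|W|})$, and $|R|+|W|\le|V|$.

(b) Tabulate $Q$ for all disjoint pairs, then Eq. (3) for all disjoint pairs, and then Eq. (4) for all partitions of $V$. In each stage an entry is indexed by an ordered partition of $V$ into three parts. It costs $O^*(2^j)$, where $j$ is the size of one designated part. Each stage thus costs $O^*((2+1+1)^{|V|})$.

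(c) Decide the $k|V|$ questions "is $t\in U_i$?" in turn. Conditioning on an answer amounts to setting $w_i$ to zero on the sets that contradict it. Part (a) therefore supplies each conditional probability exactly. □

## 4 Sampling minimal Boolean expressions

The following lemma restates Theorem 1 of Li and Zaki (2016). In this form it shows that, once the tidset of an expression is fixed, its clauses interact only through their own tidsets.

**Lemma 5** *Let $T(Z)=S\ne\emptyset$ and $F=\mathcal T\setminus S$. Then $Z$ is a minDNF iff every clause has a private tid and every clause is $F$-prime.*

*Proof* A clause without a private tid can be deleted without changing $S$. A clause that is not $F$-prime can lose a literal without changing $S$.

Conversely, assume both conditions, and let $Y\subseteq Z$ have tidset $S$. Every clause of $Y$ rejects all of $F$ and is a nonempty subset of an $F$-prime clause of $Z$. It therefore equals that clause. The private tids force every clause of $Z$ to appear, so $Y=Z$. □

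### 4.1 The item-wise walk

The states of the walk of Li and Zaki (2016, Sect. 4.1) are frequent expressions whose clauses are minANDs, with no clause contained in another. A move adds or deletes one literal, possibly creating or removing a one-literal clause.

Moves have symmetric positive weights. A move between two non-minimal states has weight $1$. The total weight $w(u)$ of the moves at a minDNF $u$ is at most a parameter $c$, whose default value is the mean transaction length. The walk stays at $u$ with probability $\beta_u\le1/2$, and otherwise moves in proportion to the weights. By detailed balance, its stationary distribution on a communicating class is proportional to $w(u)/(1-\beta_u)$.

The stationary ratio alone is easy to improve. Use a constant $\beta_u$, and give each minDNF a loop of weight $c-w(u)$. All minDNFs in a class then have equal stationary probability. The real obstacle is the following one, which these loops do not remove.

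**Proposition 1** *Let $n\ge5$, let the items be $z_1,\dots,z_n$, and let $t_i$ contain every item except $z_i$. Take $\sigma=\sigma^c=1$, $\sigma^o=0$ and no negation. Put $h=\lfloor(n-1)/2\rfloor$ and $H=\binom{n-1}{h}$. On the communicating class of the expression $z_n$, the minDNFs have total stationary probability at most*
$$\frac{c\,2^{n+2}}{2^H-H-1}.$$

*Proof* Here $T(C)=\{t_i:z_i\notin C\}$, so every clause with fewer than $n$ items is a frequent minAND. For $F\ne\emptyset$, the only $F$-prime clause is $\{z_i:t_i\in F\}$. For $F=\emptyset$, the minDNFs are the expressions $z_i\vee z_j$. There are thus $2^n-2+\binom n2\le2^{n+1}$ frequent minDNFs. Each has unnormalized mass at most $2c$.

Every nonempty family of $h$-subsets of $\{z_1,\dots,z_{n-1}\}$ is reachable. To insert a new member $C$, create the clause $z_n$, extend it to $C\cup\{z_n\}$, and delete $z_n$. At no stage does one clause contain another.

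Since $h\ge2$, each of the $2^H-H-1$ families with at least two members is non-minimal. So is its neighbor obtained by adding the clause $z_n$. Each such family therefore has mass at least $1$. □

For $n=12$ we have $H=462$ and $c=11$, which gives the example in Sect. 1. The proposition concerns the walk itself. The jump and restart heuristics of Li and Zaki change the process, and their uniformity theorem does not cover them.

### 4.2 minDNF sampling algorithm

Let $b_S(U)=p_S(U)$ if $|U|\ge\sigma^c$, and $b_S(U)=0$ otherwise. On the ground set $V=S$, define
$$N_{S,k}=M_k^{b_S}(S,\emptyset,\emptyset)/k!.$$
When $\sigma^o=0$, a sample is drawn as follows.

> **Exact minDNF sampling**
>
> 1. Draw $(S,k)$, with $|S|\ge\sigma$ and $1\le k\le|S|$, in proportion to $N_{S,k}$.
> 2. Draw a solution $(U_1,\dots,U_k)$ of $(S,\emptyset,\emptyset)$ by its weight under $b_S$.
> 3. For each $i$ independently, draw a uniform $(\mathcal T\setminus S)$-prime clause $Z_i$ with tidset $U_i$.
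> 4. Output $\{Z_1,\dots,Z_k\}$.

**Theorem 1** *For every dataset and all thresholds, with or without negation, one can compute $|\mathcal M|$ and, if $\mathcal M\ne\emptyset$, draw independent samples with non-uniformity exactly $1$, at the following costs.*

(a) *If $\sigma^o=0$: preprocessing time $O^*(4^n+m)$, and expected time $O^*(3^n)$ per sample.*

(b) *If $\sigma^o=0$: preprocessing time $O^*(8^n+m)$, and expected time $O^*(1)$ per sample.*

(c) *For arbitrary $\sigma^o$: preprocessing time $O^*(2^{n^2/4+n}+m)$, and expected time $O^*(1)$ per sample.*

*Proof* Let $\sigma^o=0$. By Lemma 5, clauses $Z_1,\dots,Z_k$ are distinct and form a minDNF with tidset $S\neq\emptyset$ iff they are $(\mathcal T\setminus S)$-prime and their tidsets solve $(S,\emptyset,\emptyset)$. For $|S|\ge\sigma$, it follows that $N_{S,k}$ counts the members of $\mathcal M$ with tidset $S$ and $k$ clauses. Their sum is $|\mathcal M|$.

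The algorithm produces a given ordering of such a member with probability
$$\frac{N_{S,k}}{|\mathcal M|}\cdot\frac{\prod_ib_S(U_i)}{k!\,N_{S,k}}\cdot\prod_i\frac1{p_S(U_i)}=\frac1{k!\,|\mathcal M|}.$$
The output is therefore uniform. Prime clauses have at most $n$ literals, so $p_S(U)\le(2m+1)^n$. All weights thus have bit length $O^*(1)$, as assumed in Sect. 3.

(a) The tasks in Eq. (1) are partitions of $\mathcal T$, and they all use the same weight $a$. Lemma 4(b) therefore gives all $p_S(U)$ in time $O^*(4^n)$. Lemma 4(a) then gives all $N_{S,k}$ in time $O^*(\sum_S3^{|S|})=O^*(4^n)$. Steps 2 and 3 make at most $n+1$ calls to Lemma 4(c).

(b) Apply Lemma 2 once to $a$ on $\mathcal T$, and once to each $b_S$ on $S$. This costs $O^*(7^n+\sum_S7^{|S|})=O^*(8^n)$. Every draw then takes expected time $O^*(1)$.

(c) Apply Lemma 2 to $a$. Next, list all nonempty families $\{U_1,\dots,U_k\}$ of subsets of $\mathcal T$ in which each member has a private tid, as follows.

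Let $P$ be the set consisting of the first private tid of each member. The member belonging to $t\in P$ is the union of $\{t\}$ and a subset of $\mathcal T\setminus P$. So there are at most
$$\sum_k\binom nk2^{k(n-k)}\le2^{n^2/4+n}$$
candidates. Keep a candidate if each $t\in P$ is indeed the first private tid of its member and all three thresholds are met. No family is kept twice.

Give a kept family the weight $\prod_ip_S(U_i)$, where $S=\bigcup_iU_i$. By Lemma 5, this is the number of members of $\mathcal M$ with those clause tidsets. Drawing a family by weight and then running Step 3 gives a uniform member of $\mathcal M$. Finally, $7^n=O(2^{n^2/4+n})$. □

**Corollary 1** *Let $g$ assign to each tidset a nonnegative integer computable in time $O^*(1)$, and suppose that $g(T(Z))>0$ for some $Z\in\mathcal M$. Within the bounds of Theorem 1, one can sample $Z\in\mathcal M$ in proportion to $g(T(Z))$.*

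*Proof* Multiply each weight in the first draw by $g(S)$. □

Class purity, multiplied by $n$, is such a score. Patterns can thus be sampled directly by discriminative power, which Li and Zaki proposed as future work.

### 4.3 Faster sampling for sparse datasets

For short patterns over short transactions, the exponential dependence on $n$ can be removed. Here the items are $1,\dots,m$, and each transaction is given as a list. Let $\mathcal M_\ell$ consist of the members of $\mathcal M$ of length at most $\ell$. This set can be large: if the transactions are distinct single items and $\sigma=\sigma^c=1$, $\sigma^o=0$, it has at least $\binom n\ell$ members.

**Theorem 2** *Suppose that there is no negation, $\sigma=\sigma^c$, $\sigma^o=0$, and every transaction has at most $d$ items. Put $B=\ell d\log_2(4nm)$. After preprocessing in time $nB^{O(\ell)}$, one can decide whether $\mathcal M_\ell$ is empty and, if it is not, draw independent exactly uniform members of $\mathcal M_\ell$ in expected time $B^{O(1)}$ each.*

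*Proof* Let $q$ range over the first $J=2\ell^2d\lceil\log_2m\rceil+1$ primes, so that $q=B^{O(1)}$. Write $\chi_q(I)$ for the set of residues modulo $q$ of an itemset $I$.

A *shape* is a nonempty sequence $\Gamma=(\Gamma_1,\dots,\Gamma_k)$ of nonempty sets of residues, of total size at most $\ell$. There are $B^{O(\ell)}$ pairs $(q,\Gamma)$. A transaction $t$ *misses* $\Gamma_j$ if $\Gamma_j\not\subseteq\chi_q(t)$. In that case it satisfies no clause with residue set $\Gamma_j$.

Let $\mathcal C_i(q,\Gamma)$ list the clauses $C$ of support at least $\sigma^c$, with $|C|=|\Gamma_i|$ and $\chi_q(C)=\Gamma_i$, such that

1. some transaction containing $C$ misses every $\Gamma_j$ with $j\ne i$; and
2. if $|C|\ge2$, then for each $z\in C$ some transaction containing $C\setminus\{z\}$ misses all of $\Gamma_1,\dots,\Gamma_k$.

By Lemma 5, every tuple in $\prod_i\mathcal C_i(q,\Gamma)$ is an ordering of a member of $\mathcal M_\ell$. Condition 1 supplies private tids, condition 2 supplies primality, and $\sigma=\sigma^c$ supplies the total support.

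Conversely, take an ordering $(Z_1,\dots,Z_k)$ of some $Z\in\mathcal M_\ell$. Choose a private tid for each clause. For each literal $z$ of each clause $Z_i$ with $|Z_i|\ge2$, choose a tid outside $T(Z)$ that contains $Z_i\setminus\{z\}$. At most $2\ell$ transactions are chosen.

There are at most $2\ell^2d$ pairs of distinct items $z,z'$ with $z$ occurring in $Z$ and $z'$ in a chosen transaction. Each difference $z-z'$ has at most $\log_2m$ prime factors. So one of our primes $q$ divides none of the differences. For this $q$, the items of each clause have distinct residues, because the clause lies in its private transaction. Also, a chosen transaction that does not contain $Z_j$ misses $\chi_q(Z_j)$. The tuple therefore lies in the product for $q$ and the shape $(\chi_q(Z_1),\dots,\chi_q(Z_k))$.

Each ordering thus lies in some number $\nu$ of the products, with $1\le\nu\le J$, since a prime determines the shape. Let
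$$\Lambda=\sum_{q,\Gamma}\frac1{k!}\prod_{i=1}^k|\mathcal C_i(q,\Gamma)|,$$
so that $|\mathcal M_\ell|\le\Lambda\le J|\mathcal M_\ell|$. In one trial, draw $(q,\Gamma)$ in proportion to its term, draw a uniform tuple from its product, and accept with probability $1/\nu$. Each ordering with $k$ clauses is accepted with probability $1/(k!\Lambda)$, and so each member of $\mathcal M_\ell$ with probability $1/\Lambda$. Repeating until acceptance gives a uniform sample after at most $J$ trials in expectation.

To build the lists, sort the at most $n(d+1)^\ell$ pairs $(I,t)$ with $I\subseteq t$ and $|I|\le\ell$. Scanning these pairs for each $(q,\Gamma)$ gives the supports and decides conditions 1 and 2, in total time $nB^{O(\ell)}$. A trial, including the computation of $\nu$, needs $O(J\ell)$ searches in the sorted lists. □

## 5 Lower bounds

We now show that the general bounds of Theorem 1 cannot be improved by much. To avoid confusion, we call the clauses of a 3-CNF formula *constraints*. Neither reduction uses negated items.

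### 5.1 Without the overlap constraint

**Theorem 3** *Fix an integer $K\ge0$, and let $\sigma=\sigma^c=1$ and $\sigma^o=0$. Consider a sampler that has non-uniformity at most $2^{Kn}$, or is within total variation distance $1/2$ of uniform. If its expected time is polynomial in $n$ and $m$, then NP = RP. If its expected time is $2^{O(n^{1-\varepsilon})}m^{O(1)}$ for some $\varepsilon>0$, then SH fails.*

*Proof* Let $\varphi$ be a 3-CNF formula of size $s$, with $N\ge1$ variables and at least two constraints, all nonempty.

**The graph.** For each variable take a triangle $x,\bar x,x^\circ$. For each constraint take a vertex adjacent to its literals. Add a separate star with six leaves. Call the graph $G=(V,E)$, and put $g=N+1$ and $L=|E|$. Note that $|V|\le2L$.

A dominating set must meet every triangle and the star. Hence $G$ has a dominating set of size at most $g$ iff $\varphi$ is satisfiable.

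Give color 1 to the vertices $x$ and to three leaves. Give color 2 to the vertices $\bar x$ and to the other three leaves. Give color 3 to the rest. This coloring is proper, and every color class has at least $g+2$ vertices. Put $h=|V|-g$, so that $h\ge4$.

**The dataset.** The transactions are the $L$ edges, together with $L$ *pads* of each color. Thus $n=4L=O(s)$. Each vertex is an item, which occurs in its incident edges and in all pads of its color. For each pad $f$ there are $r=2^{4K+11}$ further items, the *blockers* of $f$, which occur in every transaction except $f$. Thus $m=|V|+3Lr=O(n)$.

The *core* of a clause is its set of vertex items. For a minDNF $Z$, let $I(Z)$ be the set of vertices $v$ such that some clause has core $\{v\}$ and has a private edge. If that edge is $vu$, then $u\notin I(Z)$, because every clause with core $\{u\}$ is satisfied by $vu$. So $V\setminus I(Z)$ is dominating. Call $Z$ *revealing* if $|I(Z)|\ge h$. A revealing minDNF proves that $\varphi$ is satisfiable.

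**Many minDNFs when $\varphi$ is satisfiable.** Let $\Delta$ be a dominating set of size $g$. For each $v\notin\Delta$, form a clause from $v$ and one blocker of each pad of its color. No pad satisfies the resulting expression. An edge from $v$ to $\Delta$ is private to the clause of $v$. Deleting a blocker admits its pad, and deleting $v$ admits the pads of the other colors. By Lemma 5 the expression is a minDNF. Varying the blockers gives
$$|\mathcal M|\ge r^{Lh}.\tag{5}$$

**Few minDNFs that are not revealing.** Let $Z\in\mathcal M$ be non-revealing, and put $F=\mathcal T\setminus T(Z)$.

If $F=\emptyset$, all clauses are single literals. If one of them is a blocker, there are at most two clauses. This case contributes at most $2^{|V|}+m^2\le2^{9L}r^2$ minDNFs.

Now let $F\ne\emptyset$. By primality, a clause has exactly one blocker for each pad in $F$ that contains its core, and no other blockers. The core therefore determines the tidset of the clause, so distinct clauses have distinct cores. There are three kinds of core.

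- If the core is empty, the clause is satisfied by all of $T(Z)$. It is then the only clause, and it has at most $3L\le L(h-1)$ blockers.
- If the core uses more than one color, it lies in no pad. It is then an edge, and the clause has no blockers.
- If the core is nonempty and has one color, we call the clause *heavy*. It has at most $L$ blockers, and it is satisfied by every pad of its color outside $F$.

A heavy clause with a private pad is the only heavy clause of its color. Every other heavy clause has a private edge, and so its core is a single vertex, since the coloring is proper. In particular, each color has at most as many heavy clauses as vertices.

If some heavy clause has a private pad, there are thus at most $|V|-(g+2)+1=h-1$ heavy clauses. Otherwise their number is $|I(Z)|\le h-1$. In all cases $Z$ has at most $L(h-1)$ occurrences of blockers.

Next we count the choices of $F$ and of the set of cores. There are at most $2^{4L}$ choices for $F$, at most $2^{|V|}$ for the one-vertex cores, and at most $2^L$ for the edge cores. The larger one-color cores, of which there is at most one per color, are determined by their union and give at most $2^{|V|}$ choices. The presence of an empty core gives a factor $2$. The product is at most $2^{9L+1}$.

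These choices determine which pads each clause blocks, and each blocker can then be chosen in $r$ ways. Including the case $F=\emptyset$, at most $2^{10L}r^{L(h-1)}$ minDNFs are non-revealing.

**Conclusion.** By Eq. (5), if $\varphi$ is satisfiable, the non-revealing fraction of $\mathcal M$ is at most
$$(2^{10}/r)^L=2^{-Kn-L}\le2^{-Kn-2}.$$
A sampler with non-uniformity at most $2^{Kn}$ gives each pattern probability at most $2^{Kn}/|\mathcal M|$. Either kind of sampler therefore returns a revealing minDNF with probability at least $1/4$.

Stop the sampler after eight times its expected time bound, check its output, and repeat a constant number of times. This decides 3-SAT with one-sided error. Since $n,m=O(s)$, both conclusions follow. □

In this construction $h\ge L/3$. So Eq. (5) also gives the datasets with $O(n)$ items and $2^{\Omega(n^2)}$ minDNFs mentioned in Sect. 1.

### 5.2 With the overlap constraint

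With overlaps, the quadratic exponent is needed even to find one pattern.

**Theorem 4** *Let $\sigma^c=\sigma^o=1$ and $\sigma=n-1$. Suppose that an algorithm outputs a member of $\mathcal M$ with probability at least $1/2$ whenever $\mathcal M\ne\emptyset$, in expected time $2^{O(n^{2-\varepsilon})}m^{O(1)}$ for some $\varepsilon>0$. Then SH fails.*

*Proof* Start with a 3-CNF formula of size $s$. Replace the occurrences of each variable by fresh variables linked in a cycle of implications (Tovey 1984). This gives an equisatisfiable formula with $N=O(s)$ variables. Each variable occurs at most three times, and each constraint has one to three distinct variables. Put $\rho=\lceil\sqrt N\rceil$ and $q=9\rho+1$.

**Grouping.** Place the variables greedily into $q$ groups of size at most $\rho$, separating variables that share a constraint. This succeeds because, at each step, at most $\rho$ groups are full and at most six are excluded by other variables.

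Then place the constraints greedily into $q$ groups, separating any two that use variables from a common variable group. This succeeds because a constraint conflicts with at most $9\rho$ others.

For each $i$ and $j$, there is now at most one occurrence of a variable of group $i$ in a constraint of group $j$. We place it in *cell* $(i,j)$. In particular, each constraint group has at most $q$ constraints.

**The dataset.** The transactions are $a_i,a_i',b_i,b_i'$ for $1\le i\le q$, two further transactions $e_1,e_2$, and one empty transaction. Thus $n=4q+3=O(\sqrt s)$. There are two kinds of item.

- For each variable group $i$ and each assignment to it, there is a *row item*. It occurs in $a_i$, $a_i'$ and $e_1$. It also occurs in each $b_j$ for which cell $(i,j)$ is empty or holds a true literal.
- For each constraint group $j$ and each selection of one literal from each of its constraints, there is a *column item*. It occurs in $b_j$, $b_j'$ and $e_2$. It also occurs in each $a_i$ for which cell $(i,j)$ holds no selected literal.

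We have $m\le q(2^\rho+3^q)$, and the dataset can be built in time $2^{O(\sqrt s)}$. A row item of group $i$ and a column item of group $j$ can share only $a_i$ or $b_j$. Their tidsets are disjoint exactly when cell $(i,j)$ holds a literal that is selected and false.

**Correctness.** Given a satisfying assignment, select a true literal in every constraint. Take the corresponding $2q$ items as one-literal clauses. They cover all $n-1$ nonempty transactions, and they have the private tids $a_i'$ and $b_j'$. Rows overlap in $e_1$, columns overlap in $e_2$, and every row overlaps every column. By Lemma 5, they form a member of $\mathcal M$.

Conversely, a member of $\mathcal M$ covers every nonempty transaction. For each $i$, take an item from a clause satisfied by $a_i'$. It is a row item of group $i$. Likewise, take a column item of group $j$ from a clause satisfied by $b_j'$. The row and column clauses are distinct and so overlap, and hence the chosen items overlap too. Every selected literal is therefore true under the assignment given by the rows, and the formula is satisfiable.

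Membership in $\mathcal M$ is checked by Lemma 5. Truncating and repeating the supposed algorithm thus decides 3-SAT with bounded error in time $2^{O(s^{1-\varepsilon/2}+\sqrt s)}$. □

## 6 Conclusions

We strengthened the near-uniform stationary guarantee of Li and Zaki to exact uniformity with explicit running times, under all of their frequency constraints. With time polynomial in the number of items, and assuming SH, the power of $n$ in the exponent is one without the overlap constraint and two with it. Short negation-free patterns in sparse data, constrained only by clause support, can be sampled in near-linear time.

The results are theoretical, and we report no experiments. The algorithms of Theorem 1 use exponential space and suit datasets with few transactions. We do not claim that the constants $4$, $8$ and $1/4$ are optimal. The reduction in Theorem 4 uses exponentially many items in $n$, so it leaves open whether overlaps can be handled faster when $m$ is polynomial in $n$.

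## References

Alon N, Yuster R, Zwick U (1995) Color-coding. J ACM 42(4):844–856

Bekkoucha D, Ouali A, Crémilleux B (2026) Frequency-based constrained sampling for interval patterns. arXiv:2606.09666

Björklund A, Husfeldt T, Kaski P, Koivisto M (2007) Fourier meets Möbius: fast subset convolution. In: ACM symposium on theory of computing

Björklund A, Husfeldt T, Koivisto M (2009) Set partitioning via inclusion–exclusion. SIAM J Comput 39(2):546–563

Boley M, Grosskreutz H (2009) Approximating the number of frequent sets in dense data. Knowl Inform Syst 21(1):65–89

Boley M, Lucchese C, Paurat D, Gärtner T (2011) Direct local pattern sampling by efficient two-step random procedures. In: ACM SIGKDD international conference on knowledge discovery and data mining

Cygan M, Fomin FV, Golovnev A, Kulikov AS, Mihajlin I, Pachocki J, Socała A (2017) Tight lower bounds on graph embedding problems. J ACM 64(3)

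Dzyuba V, van Leeuwen M, De Raedt L (2017) Flexible constrained sampling with guarantees for pattern mining. Data Min Knowl Disc 31(5):1266–1293

Fredman ML, Komlós J, Szemerédi E (1984) Storing a sparse table with O(1) worst case access time. J ACM 31(3):538–544

Jerrum MR, Valiant LG, Vazirani VV (1986) Random generation of combinatorial structures from a uniform distribution. Theor Comput Sci 43:169–188

Kabir M, Meel KS (2024) On lower bounding minimal model count. arXiv:2407.09744

Karp RM, Luby M, Madras N (1989) Monte-Carlo approximation algorithms for enumeration problems. J Algorithms 10(3):429–448

Koana T, Kumabe S, Nederlof J (2026) Subexponential-time algorithms for k-Set Cover and Hamiltonicity via containers. arXiv:2612.05927

Li G, Zaki MJ (2016) Sampling frequent and minimal boolean patterns: theory and application in classification. Data Min Knowl Disc 30:181–225

MIT Hardness Group, Brunner J, Demaine ED, Frei F, Gomez T, Hecher M, Li J, Lynch J (2026) ETH is dead, long live SH. arXiv:2611.02650

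Murakami K, Uno T (2014) Efficient algorithms for dualizing large-scale hypergraphs. Discrete Appl Math 170:83–94

Stearns RE, Hunt HB III (1990) Power indices and easier hard problems. Math Syst Theory 23:209–225

Tovey CA (1984) A simplified NP-complete satisfiability problem. Discrete Appl Math 8(1):85–89

Zhao L, Zaki MJ, Ramakrishnan N (2006) Blosom: a framework for mining arbitrary boolean expressions. In: ACM SIGKDD international conference on knowledge discovery and data mining
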